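\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Optimal block size for free Meixner laws]
{Optimal block size in random matrix models for free Meixner laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lenczewski realized conditionally free families of free Meixner laws by Gaussian matrices, using the partial trace over a block whose relative size tends to zero. We ask how large this block can be. For a finite family with positive Jacobi parameters $\beta_1,\beta_2$, let $D(m)$ be the supremum of the relative sizes for which some Hermitian random matrices reproduce, in the limit, all mixed moments of order at most $m$ under both the partial trace and the complete trace. We find an explicit number $\rho$ such that $D(m)$ equals $\rho^{-m/2}$ up to a polynomial factor if $\rho>1$, decays polynomially if $\rho=1$, and has a positive limit if $\rho<1$. The upper bound holds for arbitrary matrices. The matching construction rests on a realization theorem for small perturbations of semicircular free cumulants, with constants independent of the number of variables.
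\end{abstract}

\maketitle

\section{Introduction}

Several notions of noncommutative independence can be observed in large random matrices. The prototype is the theorem of Voiculescu [16], by which independent GUE matrices become free under the normalized trace. When the variances change from block to block, one obtains freeness with amalgamation, as shown by Shlyakhtenko [15]. Each diagonal block then carries a normalized {\it partial trace} with a limit of its own.

Lenczewski [12] used partial traces to model the {\it free Meixner laws} [2], whose Jacobi sequences are $(\alpha_1,\alpha_2,\alpha_2,\ldots)$ and $(\beta_1,\beta_2,\beta_2,\ldots)$. He takes independent Gaussian matrices, indexed by a set $\U$, whose block structure is given by a partition $[n]=N_1\cup N_2$. Under the partial trace $\tau_1(n)$, their mixed moments tend to a state $\varphi$ with free Meixner marginals. Under $\tau_2(n)$, they tend to the state $\psi$ of a free semicircular system, and the limit is conditionally free in the sense of [6]. The price is that the {\it asymptotic dimension}
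$$
d=\lim_{n\to\infty}\frac{|N_1|}{n}
$$
is zero. The free Meixner laws are thus seen on a negligible part of the space, and $\tau_2(n)$ has the same limit as the complete trace $\tau(n)$. The more general model of conditional freeness due to C\'ebron, Dahlqvist and Gabriel [8] uses a vector state and the complete trace, so it also has $d=0$.

We determine how far the condition $d=0$ can be relaxed if arbitrary Hermitian random matrices are allowed. Throughout, $\U$ is finite and all $\beta_1(u),\beta_2(u)$ are positive. Let $D(m)$ be the supremum of the asymptotic dimensions for which $\tau_1(n)\to\varphi$ and $\tau(n)\to\psi$ can hold on all polynomials of degree at most $m$. Put
$$
a_u=\frac{\alpha_1(u)-\alpha_2(u)}{\sqrt{\beta_2(u)}},\qquad
b_u=\frac{\beta_1(u)}{\beta_2(u)},\qquad c_u=b_u-1,
$$
and
\begin{equation}\tag{1.1}
\Theta(t)=\sum_{u\in\U}\Big(c_u^2t^2+a_u^2t\,\frac{1+c_ut}{1-c_ut}\Big),
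\qquad L=\Big(\sum_{u\in\U}(1+b_u)^2\Big)^{1/2}.
\end{equation}
Let $K_m$ be the sum of the Taylor coefficients of $1/(1-\Theta)$ of orders $0,\ldots,m$. Our main result is that
\begin{equation}\tag{1.2}
\frac{1}{400\,L\,(m+1)^7\sqrt{K_m}}\;\leq\; D(m)\;\leq\;\frac{1}{K_{\lfloor m/2\rfloor}}
\end{equation}
for every $m\geq1$. The two sides have the same exponential rate. Namely, let $1/\rho$ be the least positive root of $\Theta(t)=1$, with $\rho=0$ if $\Theta=0$. Then there are three regimes.
\begin{enumerate}
\item If $\rho>1$, then $D(m)=\rho^{-m/2}m^{O(1)}$. As $d\to0$, the largest order of moments which a block of asymptotic dimension $d$ can reproduce is
$$
\frac{2\log(1/d)}{\log\rho}+O(\log\log(1/d)).
$$
\item If $\rho=1$, then $D(m)$ lies between two negative powers of $m$, up to constants.
\item If $\rho<1$, then a block of positive asymptotic dimension can reproduce all moments.
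\end{enumerate}
We also treat the pair $(\tau_1(n),\tau_2(n))$ used in [12]. Suppose that there are at least two matrices and that $\tau_1(n)$ reproduces $\varphi$ up to order $m\geq4$. We prove a lower bound for the error under $\tau_2(n)$. Our model attains it up to a constant factor whenever $d$ does not exceed the left side of (1.2).

The upper bound in (1.2) is an analog of the classical bound for the mass of a point by the Christoffel function [1], and its proof is short. The difficulty is to attain it. In one variable, the classical bound is attained by Gauss quadrature. For several matrices, positivity of a truncated tracial moment sequence does not guarantee that it comes from a trace [7]. We overcome this by showing that the free cumulants of orders at most $m$ can be prescribed anywhere within distance $m^{-6}/16$ of the semicircular ones, provided that they are real and invariant under rotation and reflection. The distance is Euclidean in each order, and this is what produces the sharp rate.

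Let us indicate the closest earlier work. Ricard [14] studied the von Neumann algebra of $\varphi$ when all $a_u$ vanish and all $b_u$ are equal. He found that its structure changes at what is here $\rho=1$, and Anshelevich [3] found the corresponding threshold for $b_u=1$. Our treatment of the third regime uses Ricard's series for the density of $\varphi$. These papers do not consider matrix models or moments of bounded order. For a single variable, small perturbations of the semicircular $R$-transform were realized by Bercovici and Voiculescu [4]. The idea of obtaining a joint law by a small change of semicircular variables goes back to the free transport of Guionnet and Shlyakhtenko [10], where smallness is measured by weighted sums of absolute values of coefficients. In our problem such norms would lose an exponential factor (Example 6.1). Freeness up to a given order under the trace alone is studied by Davis [9]. We know of no earlier determination of the rate of $D(m)$ for several matrices.

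Section 2 expands $\varphi$ in the orthonormal polynomials of $\psi$, and Section 3 derives the bounds valid for all matrices. The realization theorem for free cumulants is proved in Section 4 and applied in Section 5 to construct the model. The three regimes are deduced in Section 6.

\section{Moments of the Free Meixner Ensemble}

For a word $w=u_1\ldots u_k$ in the alphabet $\U$, we write $|w|=k$, $\bar w=u_k\ldots u_1$ and $x_w=x_{u_1}\cdots x_{u_k}$. The limit states on polynomials in the noncommuting self-adjoint variables $x_u$ are as follows. The moment $\varphi(x_w)$ is a sum over non-crossing partitions of $[k]$ into singletons and pairs, where each pair joins equal letters. A singleton or pair with letter $u$ has weight $\alpha_1(u)$ or $\beta_1(u)$, respectively, if no pair lies above it, and weight $\alpha_2(u)$ or $\beta_2(u)$ otherwise. The weight of a partition is the product of the weights of its blocks. For $\psi(x_w)$, one uses $\alpha_2(u)$ and $\beta_2(u)$ for all blocks. (Corollary 4.2 of [12] gives $\alpha_1$ as the limit mean under $\tau_2(n)$, but that mean is $\alpha_2$.)

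The substitution $x_u\mapsto(x_u-\alpha_2(u))/\sqrt{\beta_2(u)}$ preserves degrees. Hence we assume from now on that
$$
(\alpha_1(u),\alpha_2(u),\beta_1(u),\beta_2(u))=(a_u,0,b_u,1).
$$
Then $\psi$ is the law of a standard free semicircular system $(s_u)$. We also write $\psi$ for the trace on the von Neumann algebra generated by such a system, and we put $\|p\|_2=\psi(p^*p)^{1/2}$.

For an $n\times n$ random matrix $Y$ and a deterministic partition $[n]=N_1\cup N_2$, let
$$
\tau_j(n)(Y)=\frac1{|N_j|}\sum_{i\in N_j}{\mathbb E}Y_{i,i},\qquad
\tau(n)(Y)={\mathbb E}\tr Y,
$$
where $\tr$ always denotes a normalized trace. All entries are assumed to have finite moments.

\begin{Definition}
{\rm A {\it model of order $m$ and asymptotic dimension $d$} is a sequence of families $X(n)=(X_u(n))_{u\in\U}$ of $n\times n$ Hermitian random matrices, with non-empty sets $N_1\subseteq[n]$, such that $|N_1|/n\to d$ and
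$$
\tau_1(n)(p(X(n)))\to\varphi(p),\qquad \tau(n)(p(X(n)))\to\psi(p)
$$
whenever $\deg p\leq m$. We denote by $D(m)$ the supremum of such $d$.}
\end{Definition}

We use formal power series $f=\sum_wf(w)z_w$ in noncommuting indeterminates, which commute with all random variables. The homogeneous part of degree $k$ is denoted by $f^{(k)}$, and
$$
|f^{(k)}|=\Big(\sum_{|w|=k}|f(w)|^2\Big)^{1/2},\qquad \|f\|=\sum_k|f^{(k)}|.
$$
Since $|f^{(k)}g^{(l)}|=|f^{(k)}|\,|g^{(l)}|$, the norm $\|\cdot\|$ is submultiplicative. Separating the block which contains $1$, we see that the moment series of $\psi$ and $\varphi$ satisfy
\begin{equation}\tag{2.1}
M_\psi=1+\sum_uz_uM_\psi z_uM_\psi,\qquad
M_\varphi=1+\sum_u(a_uz_u+b_uz_uM_\psi z_u)M_\varphi.
\end{equation}
The {\it Wick polynomials} are defined by $U_\emptyset=1$ and
\begin{equation}\tag{2.2}
x_uU_w=\begin{cases}U_{uw}+U_{w'}&\text{if }w=uw',\\ U_{uw}&\text{otherwise.}\end{cases}
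\end{equation}
They correspond to the canonical basis of the free Fock space. Thus they are orthonormal with respect to $\psi$, and $U_w^*=U_{\bar w}$.

\begin{Theorem}
Let $C(w)=\varphi(U_w)$. Then
\begin{equation}\tag{2.3}
C=\sum_wC(w)\zeta_w=\Big(1-\sum_u(a_u\zeta_u+c_u\zeta_u^2)\Big)^{-1}.
\end{equation}
Under the substitution $\zeta_u=z_uM_\psi$, we have
\begin{equation}\tag{2.4}
M_\psi=1+\sum_u\zeta_u^2,\qquad M_\varphi=M_\psi C.
\end{equation}
Moreover, $\sum_wC(w)^2t^{|w|}=1/(1-\Theta(t))$, and hence $K_m=\sum_{|w|\leq m}C(w)^2$.
\end{Theorem}
{\it Proof.}
The substitution is invertible, and the first identity in (2.4) is contained in (2.1). By (2.2),
$$
\sum_w\zeta_wU_w=\Big(1+\sum_u\zeta_u^2-\sum_u\zeta_ux_u\Big)^{-1}
=M_\psi^{-1}\Big(1-\sum_uz_ux_u\Big)^{-1}.
$$
Applying $\varphi$ gives $C=M_\psi^{-1}M_\varphi$. By (2.1), the inverse of this series is $M_\psi-\sum_u(a_u\zeta_u+b_u\zeta_u^2)$, which proves (2.3).

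It follows from (2.3) that $C(w)$ is the product of the values of $C$ on the maximal runs of equal letters of $w$. In particular, $C(w)$ is real and $C(\bar w)=C(w)$. Let $\Gamma=\sum_wC(w)^2t^{|w|}$. Let $\Gamma_u$ be its part over the words $u^k$, $k\geq0$, and let $\Lambda_u$ be its part over all words beginning with $u$. Separating the first run gives $\Lambda_u=(\Gamma_u-1)(\Gamma-\Lambda_u)$. Since $\Gamma=1+\sum_u\Lambda_u$, we get
$$
1-1/\Gamma=\sum_u(1-1/\Gamma_u).
$$
The numbers $p_k=C(u^k)$ satisfy $p_k=a_up_{k-1}+c_up_{k-2}$, with $p_0=1$ and $p_{-1}=0$. Hence, for $Y=\sum_kp_kp_{k-1}t^k$,
$$
Y=a_ut\,\Gamma_u+c_utY,\qquad
\Gamma_u=1+(a_u^2t+c_u^2t^2)\Gamma_u+2a_uc_utY.
$$
Eliminating $Y$ shows that $1-1/\Gamma_u$ is the summand of $\Theta$ indexed by $u$.
\hfill$\blacksquare$

\begin{Corollary}
There are constants $\gamma,\nu>0$, depending only on the Jacobi parameters, such that the following holds for all $m\geq0$. If $\rho>1$, then
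$$
\gamma\rho^m\leq K_m\leq\gamma^{-1}(m+1)^\nu\rho^m.
$$
If $\rho=1$, then $\gamma(m+1)\leq K_m\leq\gamma^{-1}(m+1)^\nu$. If $\rho<1$, then $|C^{(m)}|$ decays exponentially.
\end{Corollary}
{\it Proof.}
If all $a_u,c_u$ vanish, then $C=1$. Otherwise $\Gamma$ is a rational function with nonnegative Taylor coefficients which is not a polynomial. By Pringsheim's theorem, its radius of convergence is its least positive pole. Thus $\rho$ is well defined and this radius is $1/\rho$. The upper bounds follow from partial fractions.

Write the reduced denominator of $\Gamma$ as $(1-\rho t)q(t)$. For large $k$, the coefficient of $t^k$ in $q\Gamma$ is a fixed nonzero multiple of $\rho^k$. Hence the sum of $|C^{(i)}|^2$ over $k-\deg q\leq i\leq k$ is at least a positive constant times $\rho^k$. This gives both lower bounds.
\hfill$\blacksquare$

\section{Bounds for arbitrary matrices}

In this section, we assume neither independence nor any particular form of the matrices.

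\begin{Theorem}
For every $m\geq1$, it holds that $D(m)\leq1/K_{\lfloor m/2\rfloor}$.
\end{Theorem}
{\it Proof.}
Let $j=\lfloor m/2\rfloor$ and $p=\sum_{|w|\leq j}C(w)U_w$. Then $p=p^*$ and $\varphi(p)=\psi(p^2)=K_j$. By the Cauchy--Schwarz inequality and positivity,
$$
\frac{|N_1|}{n}\,\tau_1(n)(p(X(n)))^2\leq\frac{|N_1|}{n}\,\tau_1(n)(p(X(n))^2)\leq\tau(n)(p(X(n))^2).
$$
In the limit, $dK_j^2\leq K_j$.
\hfill$\blacksquare$\\

The proof shows that allowing a constant relative error in these two moments changes the bound only by a constant factor.

We turn to the pair of partial traces. The error under the second one will be measured by
$$
e_m(n)=\sup\big\{|\tau_2(n)(p(X(n)))-\psi(p)|:\ \deg p\leq m,\ \|p\|_2\leq1\big\}.
$$

\begin{Theorem}
Let $|\U|\geq2$ and $m\geq2$. Suppose that $|N_1|/n\to d\in(0,1)$ and that $\tau_1(n)(p(X(n)))\to\varphi(p)$ whenever $\deg p\leq m$. Then
$$
\liminf_{n\to\infty}e_m(n)\geq\frac{\min_ub_u}{6}\cdot\frac{d}{1-d}\,\sqrt{K_{m-2}-1}.
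$$
\end{Theorem}
{\it Proof.}
By (2.2), its adjoint and (2.3), for every letter $v$ we have
$$
\sum_w\varphi(x_vU_w)\zeta_w=(a_v+b_v\zeta_v)C,\qquad
\sum_w\varphi(U_wx_v)\zeta_w=C(a_v+b_v\zeta_v).
$$
Hence $\varphi([U_{wv},x_v])=b_vC(w)$ if $w$ is non-empty and does not begin with $v$. Let $W$ be the set of such words of length at most $m-2$, and let $K=\sum_{w\in W}C(w)^2$. Since $|\U|\geq2$, we can choose $v$ so that $K\geq(K_{m-2}-1)/2$. The commutator
$$
p=\Big[\sum_{w\in W}C(w)U_{wv},\,x_v\Big]
$$
has degree at most $m$ and satisfies $\varphi(p)=b_vK$, $\psi(p)=0$ and $\|p\|_2\leq4\sqrt K$. The trace of $p(X(n))$ vanishes, so
$$
\tau_2(n)(p(X(n)))\to-\frac{d}{1-d}\,b_vK.
$$
The assertion follows since $4\sqrt2<6$.
\hfill$\blacksquare$\\

Under these assumptions, the error cannot vanish for $m\geq4$ unless $\varphi=\psi$. This is the reason for using the complete trace in Definition 2.1.

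\begin{Remark}
{\rm One cannot obtain a model with $0<d<1$ just by adjusting the parameters in [12]. Let $u\neq v$, with $(a_u,c_u)\neq0$ and $(a_v,c_v)\neq0$. Suppose that $X_u(n)$ and $X_v(n)$ are independent and that their laws are invariant under block-diagonal unitary conjugations. Choose $p\in\{x_u,x_u^2-1\}$ and $q\in\{x_v,x_v^2-1\}$ with $\varphi(p)\varphi(q)\neq0$. The expectations of $p(X(n))$ and $q(X(n))$ are scalar on each block. In a model of order $4$, their normalized traces tend to zero, and therefore
$$
\tau(n)((pq)(X(n)))\to\frac d{1-d}\,\varphi(p)\varphi(q)\neq0=\psi(pq),
$$
which is a contradiction.}
\end{Remark}

\section{Operatorial realization of free cumulants}

Let $(s_v)_{v\in\V}$ be a finite standard free semicircular system, and let $U_w$ now stand for $U_w(s)$. We use two known facts; see [5] and [11]. The first is the Haagerup--Bo\.zejko inequality for the operator norm,
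\begin{equation}\tag{4.1}
\Big\|\sum_{|w|=k}f(w)U_w\Big\|_\infty\leq(k+1)|f^{(k)}|.
\end{equation}
The second is that $\psi(U_{w_1}\cdots U_{w_k})$ counts the non-crossing pairings of the positions of $w_1\ldots w_k$ in which every pair joins equal letters from two different words $w_i$.

Such a pairing defines a graph on $[k]$, whose components form a non-crossing partition. Conversely, pairings on the blocks of a non-crossing partition combine into a non-crossing pairing. By the moment-cumulant formula [13], the free cumulant $\kappa_k(U_{w_1},\ldots,U_{w_k})$ therefore counts those of the above pairings whose graph is connected.

We call a series {\it dihedral} if its coefficients are real, its constant term is zero, and its coefficients are invariant under cyclic rotation and reversal of words.

\begin{Theorem}
Let $m\geq2$ and let $\Delta$ be a dihedral polynomial of degree at most $m$ in the alphabet $\V$, with
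$$
\|\Delta\|\leq\frac1{16m^6}.
$$
Then there are self-adjoint polynomials $Z_v$ in the semicircular system such that $\|Z_v-s_v\|_\infty\leq1/8$ and
$$
\kappa_k(Z_{v_1},\ldots,Z_{v_k})=\kappa_k(s_{v_1},\ldots,s_{v_k})+\Delta(v_1\ldots v_k)
$$
for all $1\leq k\leq m$ and $v_1,\ldots,v_k\in\V$.
\end{Theorem}
{\it Proof.}
For a dihedral polynomial $\Xi$ of degree at most $m$, put
$$
Z_v=s_v+\sum_{p=1}^m\xi_{v,p},\qquad \xi_{v,p}=\sum_{|w|=p-1}\Xi(vw)U_w.
$$
These operators are self-adjoint since $\Xi(v\bar w)=\Xi(vw)$. Their cumulants are real and $\psi$ is a trace, so their cumulants of orders $1,\ldots,m$ are the coefficients of a dihedral polynomial $\kappa[\Xi]$. Expand these cumulants by multilinearity, and group the terms by the number $j$ of arguments of type $\xi$. The terms with $j=0$ give $\kappa[0]$. If $j\geq1$, connectedness forbids a pair joining two arguments of type $s$.

Let $j=1$, with $\xi_{v_i,p}$ in position $i$. Then $k=p$ and there is exactly one pairing. It contributes
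$$
\Xi(v_iv_{i-1}\ldots v_1v_k\ldots v_{i+1})=\Xi(v_1\ldots v_k).
$$
Consequently,
$$
\kappa[\Xi]=\kappa[0]+{\mathcal D}\Xi+{\mathcal N}(\Xi),\qquad
{\mathcal N}(\Xi)=\sum_{j=2}^m{\mathcal N}_j(\Xi,\ldots,\Xi),
$$
where ${\mathcal D}$ multiplies the part of degree $k$ by $k$ and ${\mathcal N}_j$ is $j$-linear. This identity also shows that ${\mathcal N}(\Xi)$ is dihedral. We claim that
\begin{equation}\tag{4.2}
\|{\mathcal N}_j(\Xi_1,\ldots,\Xi_j)\|\leq m^{3j}\|\Xi_1\|\cdots\|\Xi_j\|.
\end{equation}

By the definition of the norm, we may assume that each $\Xi_i$ is homogeneous, and we regard it as a tensor. By a {\it diagram} we mean a choice of $k\leq m$, of the positions of the $j$ arguments of type $\xi$, and of the pairing, without a choice of letters. In a fixed diagram, the first index of each tensor is one of $v_1,\ldots,v_k$, and so is each index paired with an argument of type $s$. Each of $v_1,\ldots,v_k$ occurs exactly once in this way. The remaining indices are contracted in pairs, and each pair joins two different tensors. By the Cauchy--Schwarz inequality, a contraction of two tensors along any set of indices has Euclidean norm at most the product of their norms. Adding the tensors one at a time, we see that the diagram contributes a homogeneous polynomial of norm at most $\|\Xi_1\|\cdots\|\Xi_j\|$. This is the usual estimate for pairing integrals [11], with some indices left free.

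It remains to count the diagrams. The arguments of type $s$ form $j+1$ runs, possibly empty, and there are at most $m^{j+1}$ choices of their lengths. These runs and the $j$ Wick words divide the points to be paired into $2j+1$ intervals. Each interval has fewer than $m$ points and contains no pair. Within an interval, all right ends of pairs precede all left ends, since otherwise two pairs would cross. A non-crossing pairing is determined by its set of left ends, and hence by their number in each interval. The first run contains only left ends and the last one contains only right ends. This leaves at most $m^{2j-1}$ pairings, and (4.2) follows.

Let $\delta=1/(8m^6)$. By (4.2), the Lipschitz constant of ${\mathcal N}$ on the ball $\|\Xi\|\leq\delta$ is at most
$$
\sum_{j\geq2}jm^{3j}\delta^{j-1}\leq\frac18\sum_{j\geq2}j\,8^{2-j}<\frac12.
$$
Since ${\mathcal N}(0)=0$ and $\|\Delta\|\leq\delta/2$, the map $\Xi\mapsto{\mathcal D}^{-1}(\Delta-{\mathcal N}(\Xi))$ is a contraction of this ball of dihedral polynomials into itself. Its fixed point satisfies $\kappa[\Xi]=\kappa[0]+\Delta$. Finally, (4.1) gives $\|Z_v-s_v\|_\infty\leq m\delta\leq1/8$.
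\hfill$\blacksquare$

\section{Random matrix model}

We keep the $2\times2$ block form of [12] and make two changes. The large diagonal blocks become polynomials in GUE matrices, and the off-diagonal blocks get a covariance which is correlated with them.

Let $\V=\U\cup\{0\}$, where $0$ is a new letter. Let $Z_v$, $v\in\V$, be self-adjoint polynomials in $(s_v)_{v\in\V}$ such that
$$
A=1+\tfrac13Z_0\geq0.
$$
Write $n_j=|N_j|$ and suppose that $n_1/n_2\to\lambda\in(0,\infty)$. Let $Z_v(n)$ be the same polynomials evaluated at independent standard $n_2\times n_2$ GUE matrices, and let $A(n)$ be the positive part of $I+Z_0(n)/3$. Let $G_u(n)$ be $n_2\times n_1$ matrices of independent, circularly symmetric complex Gaussian entries of variance $1/n_2$, independent of each other and of the GUE matrices. For $u\in\U$, define
\begin{equation}\tag{5.1}
X_u(n)=\begin{pmatrix}
a_uI&\sqrt{b_u}\,G_u(n)^*A(n)^{1/2}\\[2pt]
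\sqrt{b_u}\,A(n)^{1/2}G_u(n)&Z_u(n)
\end{pmatrix}.
\end{equation}
We identify $A(n)$ with its embedding as the second diagonal block. Sums over $u$ always run over $\U$. We also put
$$
Q_v(\eta)=\sum_{k\geq0}\ \sum_{v_1,\ldots,v_k\in\V}
\kappa_{k+1}(Z_v,Z_{v_1},\ldots,Z_{v_k})\,\eta_{v_1}\cdots\eta_{v_k}.
$$

\begin{Theorem}
For every word $w$, the numbers $\tau_1(n)(X_w(n))$, $\tau_2(n)(X_w(n))$ and $\tau_2(n)(A(n)X_w(n))$ converge. The generating series $M_1,M_2,M_3$ of their respective limits satisfy
\begin{equation}\tag{5.2}
\begin{aligned}
M_1&=1+\sum_u(a_uz_u+b_uz_uM_3z_u)M_1,\\
M_2&=1+\sum_u\eta_uQ_u(\eta)+\sigma M_3,\\
M_3&=M_2\big(1+\tfrac13Q_0(\eta)\big),
\end{aligned}
\end{equation}
where
$$
\sigma=\lambda\sum_ub_uz_uM_1z_u,\qquad \eta_u=z_uM_2,\qquad \eta_0=\tfrac13\sigma M_2.
$$
\end{Theorem}
{\it Proof.}
Let $W_u$ be the off-diagonal part of (5.1). Conditionally on the GUE matrices, these matrices are Gaussian, and for any fixed block matrix $Y$,
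$$
{\mathbb E}_G(W_uYW_v)=\delta_{u,v}\,b_u
\begin{pmatrix}\tr(A(n)Y_{2,2})I&0\\0&\frac{n_1}{n_2}\tr(Y_{1,1})A(n)\end{pmatrix}.
$$
Apply Wick's formula and the genus expansion [13, Lecture 22] to the $G_u(n)$. Up to a constant, a pairing of genus $g$ contributes $n_2^{-2g}$ times a power of $n_1/n_2$ times a product of normalized traces of words in $Z_u(n)$ and $A(n)$. These traces converge in every $L^p$, $p<\infty$, to the corresponding moments of $Z_u$ and $A$. Indeed, this holds for polynomials in GUE matrices [16]. Since $A\geq0$, all moments of the negative part of $I+Z_0(n)/3$ tend to zero, and H\"older's inequality allows us to discard it.

Thus only non-crossing pairings survive, and they are evaluated by iterating the above covariance. In the limit, their sum is a block-diagonal series ${\rm diag}(M_1,{\mathcal G})$, where the coefficients of ${\mathcal G}$ are polynomials in $Z_u$ and $A$. We have $M_2=\psi({\mathcal G})$ and $M_3=\psi(A{\mathcal G})$. The first factor of a word either comes from the diagonal part or is paired with a later factor. This gives the first equation of (5.2), as well as
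\begin{equation}\tag{5.3}
{\mathcal G}=1+\sum_uz_uZ_u{\mathcal G}+\sigma A{\mathcal G}.
\end{equation}

Put $z_0=\sigma/3$ and $z_v'=z_v(1-\sigma)^{-1}$ for $v\in\V$. Then
$$
{\mathcal G}=(1-\sigma)^{-1}{\mathcal G}',\qquad {\mathcal G}'=\Big(1-\sum_{v\in\V}z_v'Z_v\Big)^{-1}.
$$
Let $M'=\psi({\mathcal G}')$, and note that $z_v'M'=z_vM_2=\eta_v$. Separating the block of $Z_v$ in the moment-cumulant formula gives $\psi(Z_v{\mathcal G}')=M'Q_v(\eta)$. Hence $\psi(Z_v{\mathcal G})=M_2Q_v(\eta)$. Taking $v=0$ proves the third equation, and applying $\psi$ to (5.3) proves the second.
\hfill$\blacksquare$\\

We now read (5.2) backwards. We insert the desired moments, solve for the cumulants, and check that Theorem 4.1 applies to them.

\begin{Theorem}
Let $m\geq1$ and
\begin{equation}\tag{5.4}
0<d\leq\frac1{400\,L\,(m+1)^7\sqrt{K_m}}.
\end{equation}
Then the polynomials $Z_v$ can be chosen so that {\rm (5.1)}, with $\lambda=d/(1-d)$, is a model of order $m$ and asymptotic dimension $d$.
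\end{Theorem}
{\it Proof.}
Series in $z_u$ or $\zeta_u$ are taken modulo terms of degree greater than $m$, and their norms are those of the truncations.

{\it Step 1: the cumulants.}
Let $R,F$ be real polynomials of degree at most $m$ in the alphabet $\U$, without constant terms. Define a polynomial $\Delta$ of degree at most $m+1$ in the alphabet $\V$ by
\begin{equation}\tag{5.5}
\Delta(w)=R(w),\qquad \Delta(w'0w'')=F(w''w')
\end{equation}
for words $w,w',w''$ in $\U$, and by $\Delta=0$ on words with two or more zeros. If the cumulants of $(Z_v)$ differ from the semicircular ones by $\Delta$ up to order $m+1$, then (5.2) becomes
\begin{equation}\tag{5.6}
\begin{aligned}
M_1&=1+\sum_u(a_uz_u+b_uz_uM_3z_u)M_1,\\
M_2&=1+\sum_u\eta_u^2+R(\eta)+J+\sigma M_3,\\
M_3&=M_2\big(1+\tfrac13\eta_0+\tfrac13F(\eta)\big),
\end{aligned}
\end{equation}
where
$$
J=\sum_{w'\neq\emptyset,\ w''}F(w''w')\,\eta_{w'}\eta_0\eta_{w''}.
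$$
For any $R,F$, this system has a unique solution, and the solution is real. Indeed, the parts of degree less than $k$ determine $M_1^{(k)}$ and $M_2^{(k)}$, and then $M_3^{(k)}$.

Set
$$
B=1-\lambda(C-1),\qquad E=\lambda\sum_ub_u\zeta_uC\zeta_u.
$$
With $\zeta_u=z_uM_\psi$, we want the solution to be
\begin{equation}\tag{5.7}
M_1=M_\varphi,\qquad M_2=M_\psi B,\qquad M_3=M_\psi.
\end{equation}
This will prove the theorem, since by (2.4) the limit moment series under $\tau(n)$ is then
\begin{equation}\tag{5.8}
\frac{\lambda M_1+M_2}{1+\lambda}=M_\psi.
\end{equation}
For the series (5.7), the first equation of (5.6) holds by (2.1). Moreover,
$$
\sigma M_3=E,\qquad \eta_u=\zeta_uB,\qquad \eta_0=\tfrac13EB.
$$
Let $T$ be the linear map given by the substitution $\zeta_u\mapsto\zeta_uB$. By (2.4), the third and second equations of (5.6) reduce to
\begin{align}
TF&=3(B^{-1}-1)-\tfrac13EB,\tag{5.9}\\
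TR&=(B-1)+\sum_u\zeta_u(1-B)\zeta_uB-E-J.\tag{5.10}
\end{align}
Since $T-{\rm id}$ raises degrees, $T$ is invertible. We define $F$ by (5.9) and then $R$ by (5.10). Both are real and have no constant term.

{\it Step 2: their size.}
By the Cauchy--Schwarz inequality, $\|C\|\leq\sqrt{(m+1)K_m}$. By (5.4),
$$
\varepsilon:=\lambda L\sqrt{(m+1)K_m}\leq\frac1{399(m+1)^{13/2}},
$$
and in particular $m\varepsilon\leq1/4$. As $L^2$ is at least $|\U|$ and at least $\sum_ub_u^2$, we have
$$
\|B-1\|\leq\varepsilon,\qquad \|E\|\leq\varepsilon,\qquad
\Big\|\sum_u\zeta_u(1-B)\zeta_u\Big\|\leq\varepsilon.
$$
Hence $\|B\|\leq5/4$, $\|B\|^m\leq3/2$, $\|B^{-1}-1\|\leq4\varepsilon/3$ and $\|\eta_0\|\leq\varepsilon/2$, all norms being taken in the variables $\zeta_u$.

If $f$ is homogeneous of degree $k$, then $Tf$ is the sum over $j_1,\ldots,j_k\geq0$ of the homogeneous polynomials
$$
\sum_{u_1,\ldots,u_k}f(u_1\ldots u_k)\,\zeta_{u_1}B^{(j_1)}\cdots\zeta_{u_k}B^{(j_k)}.
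$$
Up to the order of indices, the coefficients of this polynomial form a tensor product, whose Euclidean norm is $|f|\prod_i|B^{(j_i)}|$. The term with all $j_i=0$ is $f$. It follows that $\|T-{\rm id}\|\leq\|B\|^m-1\leq1/2$, and so $\|T^{-1}\|\leq2$. Now (5.9) gives $\|F\|\leq10\varepsilon$. The same tensor product argument, applied for each value of $|w'|$, gives
$$
\|J\|\leq m\,\|B\|^m\|F\|\,\|\eta_0\|\leq2\varepsilon.
$$
Then (5.10) gives $\|R\|\leq12\varepsilon$. In (5.5), different positions of the letter $0$ give disjoint sets of words. Therefore
\begin{equation}\tag{5.11}
\|\Delta\|\leq\|R\|+\sqrt{m+1}\,\|F\|\leq22\sqrt{m+1}\,\varepsilon<\frac1{16(m+1)^6}.
\end{equation}

{\it Step 3: their symmetry.}
The polynomial $\Delta$ is dihedral provided that $R$ is dihedral and $F$ is invariant under reversal. We prove these two properties by induction on the degree.

Suppose that they hold in degrees less than $k$, where $1\leq k\leq m$. Let $\widetilde R,\widetilde F$ be the parts of $R,F$ of degree less than $k$. The associated polynomial $\widetilde\Delta$ is dihedral and satisfies (5.11). Theorem 4.1, with $m+1$ in place of $m$, realizes it by operators with $\|Z_0\|_\infty\leq3$, so that $A\geq0$. By Theorem 5.1, the limit series $\widetilde M_1,\widetilde M_2,\widetilde M_3$ of the resulting matrices solve (5.6) with $\widetilde R,\widetilde F$.

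The series (5.7) solve (5.6) with $R,F$. Comparing the two recursions, we see that the solutions agree in degrees less than $k$. Since $\eta_0$ starts in degree $2$, the part $F^{(k)}$ does not affect $J^{(k)}$. Hence
$$
M_1^{(k)}=\widetilde M_1^{(k)},\qquad
M_2^{(k)}=\widetilde M_2^{(k)}+R^{(k)},\qquad
M_3^{(k)}=\widetilde M_3^{(k)}+R^{(k)}+\tfrac13F^{(k)},
$$
where $R^{(k)}$ and $F^{(k)}$ are evaluated at $(z_u)$. By (5.8),
$$
R^{(k)}=(1+\lambda)M_\psi^{(k)}-\big(\lambda\widetilde M_1+\widetilde M_2\big)^{(k)}.
$$
Both terms on the right are real, and both are multiples of moments of self-adjoint variables under a trace. Thus $R^{(k)}$ is dihedral. Next, $M_3=M_\psi$ and $\widetilde M_3$ are real moment series of positive functionals, so they are invariant under reversal. Therefore $F^{(k)}$ is invariant under reversal, which completes the induction.

We can now apply Theorem 4.1 to $\Delta$ itself. Again $A\geq0$, and the limit series of (5.1) solve (5.6). By uniqueness, they are given by (5.7).
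\hfill$\blacksquare$

\begin{Corollary}
Let $|\U|\geq2$, let $m\geq4$ and let $d$ satisfy {\rm (5.4)}. For the model of Theorem 5.2,
$$
\lim_{n\to\infty}e_m(n)=\frac d{1-d}\sqrt{K_m-1}.
$$
This is the least possible error under the assumptions of Theorem 3.2, up to a factor which depends only on the Jacobi parameters.
\end{Corollary}
{\it Proof.}
By (5.7), the limit under $\tau_2(n)$ is $\psi-\lambda(\varphi-\psi)$ up to order $m$. This gives the formula, since the Wick polynomials are orthonormal. By (2.3), $|C^{(k)}|$ is at most a constant times $|C^{(k-1)}|+|C^{(k-2)}|$. Hence $K_m-1$ is at most a constant times $K_{m-2}-1$ for $m\geq4$, and Theorem 3.2 applies.
\hfill$\blacksquare$

\section{Optimal asymptotic dimension}

Theorems 3.1 and 5.2 together prove (1.2). It remains to describe the three regimes.

\begin{Theorem}
There are constants $\gamma,\nu>0$, depending only on the Jacobi parameters, such that the following holds for all $m\geq1$.
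\begin{enumerate}
\item If $\rho>1$, then $\gamma m^{-\nu}\rho^{-m/2}\leq D(m)\leq\gamma^{-1}\rho^{-m/2}$.
\item If $\rho=1$, then $\gamma m^{-\nu}\leq D(m)\leq\gamma^{-1}m^{-1}$.
\item If $\rho<1$, then $h=\sum_kh^{(k)}$, where $h^{(k)}=\sum_{|w|=k}C(w)U_w(s)$, converges in operator norm, and $D(m)$ decreases to $1/\|h\|_\infty$. There is a sequence of matrices of this asymptotic dimension which is a model of every order.
\end{enumerate}
In particular, a sequence which is a model of every order must have $d=0$ if and only if $\rho\geq1$.
\end{Theorem}
{\it Proof.}
The first two assertions follow from (1.2) and Corollary 2.1.

Let $\rho<1$. The series for $h$, which appears in a special case in [14, Remark 3.22], converges by (4.1) and Corollary 2.1. We have $\varphi(p)=\psi(hp)$ for every polynomial $p$, so $h\geq0$ and $\psi(h)=1$. As in the proof of Theorem 3.1, $D(m)\varphi(p^*p)\leq\psi(p^*p)$ whenever $2\deg p\leq m$. The sequence $D(m)$ is non-increasing, and hence its limit is at most $d:=1/\|h\|_\infty$.

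Conversely, let $S=(S_u)$ be independent $n\times n$ GUE matrices. Let $h_j$ be the $j$-th partial sum of $h$, regarded as a polynomial, and put
$$
H=f(d\,h_j(S)),\qquad f(x)=\min(1,\max(0,x)).
$$
Since $f(d\,h_j(s))\to dh$ in norm, we can let $j=j(n)$ tend to infinity so slowly that $\tr(Hp(S))\to d\varphi(p)$ in $L^2$ for every polynomial $p$.

Given $S$, choose an orthonormal eigenbasis of $H$. Select each of its vectors independently, with probability equal to its eigenvalue. The projection $P$ onto the span of the selected vectors satisfies ${\mathbb E}(P\,|\,S)=H$, and $\tr P\to d$ in $L^2$. Add or remove eigenvectors to obtain a projection $P'$ of rank $\lceil dn\rceil$. Then ${\mathbb E}\tr((P-P')^2)\to0$, and thus ${\mathbb E}\tr(P'p(S))\to d\varphi(p)$. Finally, write the matrices $S_u$ in an orthonormal basis whose first $\lceil dn\rceil$ vectors span the range of $P'$. This does not change complete traces, and it gives a model of every order.
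\hfill$\blacksquare$

\begin{Corollary}
If $\rho>1$, the largest order of a model of asymptotic dimension $d$ is
$$
\frac{2\log(1/d)}{\log\rho}+O(\log\log(1/d))\qquad\text{as }d\to0.
$$
\end{Corollary}
{\it Proof.}
The upper bound follows from Theorem 6.1. For the lower bound, note that Theorem 5.2 applies to every $d$ satisfying (5.4), and use Corollary 2.1.
\hfill$\blacksquare$

\begin{Example}
{\rm Take $r$ copies of the Kesten law of the $q$-regular tree, which corresponds to $(0,0,q,q-1)$. Then $a_u=0$ and $c_u=1/(q-1)$, so that
$$
\rho=\frac{\sqrt r}{q-1},\qquad K_m=\sum_{0\leq i\leq m/2}\rho^{2i}.
$$
Let $q=3$. For $r\leq3$, a block of positive asymptotic dimension can reproduce all moments. For $r=4$, the sequence $D(m)$ decays polynomially. For $r\geq5$, it lies between constant multiples of $m^{-7}(r/4)^{-m/4}$ and $(r/4)^{-m/4}$.

For even $m$, the sum of $|C(w)|$ over the words of length $m$ equals $r^{m/4}|C^{(m)}|$. Thus a version of Theorem 4.1 based on sums of absolute values would lose the factor $r^{m/4}$ in our construction.}
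\end{Example}

\begin{Remark}
{\rm We have not determined the exact power of $m$ in the first two regimes. Our bounds also leave open the rate when a condition is imposed on $\tau_1(n)$ alone, with none on $\tau(n)$ or $\tau_2(n)$.}
\end{Remark}

\end{document}
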